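\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[comma,numbers,square,sort&compress]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Nb}{\mathcal{N}}

\begin{document}

\title{\bfseries Critical Strength and Time to Quasi-Consensus of Hegselmann-Krause Dynamics with Log-Concave Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Su, Chen and Hong proved that non-degenerate zero-mean i.i.d.\ noise bounded by half of the confidence threshold $\epsilon$ brings the Hegselmann-Krause (HK) dynamics on $[0,1]$ to quasi-consensus, where all opinions are within $\epsilon$ of each other. Their condition excludes Gaussian noise, and their proof gives a time bound exponential in the number $n$ of agents. This paper finds the critical strength in large groups for every symmetric log-concave noise density, bounded or not. Fix $\epsilon\in(0,1)$ and the shape of the density, and scale it so that the level which the noise exceeds in absolute value with probability $1/n$ converges to some $\delta\in(0,\infty)$. As $n\to\infty$, the long-run fraction of time spent in quasi-consensus tends to $1$ if $\delta<\epsilon/2$ and to $0$ if $\delta>\epsilon/2$. For Gaussian noise the critical standard deviation is therefore $\epsilon/\sqrt{8\log n}$. We also show that zero-mean log-concave noise with variance $\sigma^2$ and support of length at most $\epsilon$ gives permanent quasi-consensus in expected time at most $6n/\sigma^2$. For $\epsilon\le1/4$ this is optimal up to an absolute constant. In contrast, for $\epsilon\in(4/5,1)$, two-point noise of amplitude below $\epsilon/2$ can need exponential time.
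\end{abstract}

\section{Introduction}

A basic question about multi-agent systems is whether local interactions produce global agreement. In the Hegselmann-Krause (HK) model of opinion dynamics \cite{HK}, each of $n$ agents repeatedly moves to the average of the opinions within distance $\epsilon$ of its own. The deterministic model often ends in several separated clusters \cite{HK,Blondel}. Simulations of related models showed that random perturbations can make such clusters wander and merge \cite{Pineda}.

Su, Chen and Hong \cite{SCH} proved this for the HK model on $[0,1]$ with non-degenerate zero-mean i.i.d.\ additive noise of finite variance. If the noise is bounded by $\epsilon/2$, then almost surely (a.s.) all opinions eventually stay within $\epsilon$ of each other, which they call quasi-consensus. If $\epsilon\le1/3$ and the noise can exceed $\epsilon/2$ in both directions, then a.s.\ this does not happen. The result was extended to the real line in \cite{Full}, where the criterion is that the support of the noise has length at most $\epsilon$. Heterogeneous thresholds with bounded noise were treated in \cite{Hetero}, which also gives a geometric tail for the time to quasi-consensus, with constants depending on $n$. The integrability of this time in bounded and unbounded spaces of any dimension is studied in \cite{High}. For continuous-time versions with Brownian noise, \cite{Wang} analyzes a phase transition of the mean-field equation, and \cite{Garnier} describes the clusters approximately as Brownian particles that merge on a time scale of order $n$.

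The theorems on the discrete-time model leave two questions open. First, they put every Gaussian noise, however weak, on the negative side of the threshold. They do not distinguish a group that agrees almost all the time from one that almost never agrees. Second, their proofs wait for a block of steps in which every agent receives a prescribed kind of noise. Such a block has probability exponentially small in $n$, so the proofs do not show that a large group agrees in a reasonable time.

This paper answers both questions for log-concave noise. For a symmetric density of fixed shape, the quantity to compare with $\epsilon/2$ is the level that the noise exceeds with probability $1/n$. If its limit is below $\epsilon/2$, a large group is in quasi-consensus almost all the time, and if its limit is above $\epsilon/2$, almost never. For zero-mean noise with variance $\sigma^2$ and support of length at most $\epsilon$, the expected time to quasi-consensus is at most $6n/\sigma^2$. A linear bound also holds for every non-degenerate zero-mean law of amplitude below $\epsilon/3$. An example shows that the hypotheses of \cite{SCH} alone imply no subexponential bound.

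The main tool is a submartingale built from the smallest local average. Following the leftmost agent is a familiar device for the deterministic model \cite{BBCN}. With noise, the difficulty is that the neighbors of this agent are selected for having small noise, which could pull their average to the left. Log-concavity controls this selection.

Section \ref{Mod_sec} describes the model and Section \ref{Cri_sec} states the main results. Sections \ref{Suff_sec} and \ref{Nece_sec} treat noise below and above the critical strength. Section \ref{Low_sec} proves the lower bounds on the time, and Section \ref{Con_sec} lists what remains open.

\section{The Noisy HK Model}\label{Mod_sec}

Let $\V=\{1,\ldots,n\}$ with $n\ge2$, let $\epsilon\in(0,1)$, and let $x_i(t)\in[0,1]$ be the opinion of agent $i$ at time $t$. Its neighbor set and its local average are
\begin{equation*}
\Nb_i(t)=\{j\in\V:|x_j(t)-x_i(t)|\le\epsilon\},\qquad
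y_i(t)=\frac1{|\Nb_i(t)|}\sum_{j\in\Nb_i(t)}x_j(t).
\end{equation*}
With $\Pi(v)=\min\{1,\max\{0,v\}\}$, the model of \cite{SCH} is
\begin{equation}\label{model}
x_i(t+1)=\Pi\big(y_i(t)+\xi_i(t+1)\big),\qquad i\in\V,\ t\ge0.
\end{equation}
The noises $\xi_i(t)$ are independent copies of a random variable $\xi$ with mean zero and variance $\sigma^2\in(0,\infty)$, and $\xi'$ will denote a further independent copy. Let $\F_t$ be the history up to time $t$, and put
\begin{equation*}
d(t)=\max_{i,j}|x_i(t)-x_j(t)|,\qquad m(t)=\min_i y_i(t),\qquad \bar x(t)=\frac1n\sum_i x_i(t).
\end{equation*}
Splitting the sum that defines $\bar x(t)$ into neighbors and non-neighbors of $i$ gives
\begin{equation}\label{miss}
|y_i(t)-\bar x(t)|\le 1-|\Nb_i(t)|/n .
\end{equation}

A density is \emph{log-concave} if its logarithm, with values in $[-\infty,\infty)$, is concave. Uniform, Gaussian, truncated Gaussian and Laplace densities are examples. We use the standard fact that the distribution function and the survival function of a log-concave density are log-concave \cite{BB}.

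\section{Critical Noise and Time for Quasi-Consensus}\label{Cri_sec}

Choose $a>0$ with $P\{\xi\le-a\}>0$. If all noises are at most $-a$ during $\lceil1/a\rceil$ consecutive steps, then all opinions become $0$, whatever they were before. Hence the Markov chain (\ref{model}) satisfies Doeblin's condition. It has a unique stationary law, converges to it in total variation, and obeys the ergodic theorem from every initial state \cite{MT}.

\begin{defn}
The system is \emph{in quasi-consensus at time $t$} if $d(t)\le\epsilon$. Let
\begin{equation*}
T=\min\{t\ge0:d(t)\le\epsilon\},\qquad p_n=\lim_{t\to\infty}P\{d(t)\le\epsilon\}.
\end{equation*}
If $\xi$ has a symmetric log-concave density, its \emph{strength} in a group of size $n$ is the number $\delta_n$ with $P\{|\xi|>\delta_n\}=1/n$.
\end{defn}

The number $p_n$ does not depend on $x(0)$, and it is a.s.\ the long-run fraction of time spent in quasi-consensus. If $d(t)\le\epsilon$, then all $y_i(t)$ are equal. So when the support of $\xi$ has length at most $\epsilon$, we have $d(t)\le\epsilon$ for all $t\ge T$, as observed in \cite{SCH,Full}. In that case $T$ is the time of permanent quasi-consensus considered in \cite{SCH}.

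\begin{thm}\label{main}
Fix $\epsilon\in(0,1)$ and a random variable $\zeta$ with a symmetric log-concave density and variance $1$. In the group of size $n$ let $\xi=\sigma_n\zeta$, and suppose that $\delta_n\to\delta\in(0,\infty)$.\\
(i) If $\delta<\epsilon/2$, then $p_n\to1$.\\
(ii) If $\delta>\epsilon/2$, then $p_n\to0$.
\end{thm}

\begin{proof}
Part (i) follows from Theorem \ref{Suff_thm} below by letting $t\to\infty$. For (ii), start from the stationary law and take $N$ from Theorem \ref{Nece_thm}. The expected number of times $t\in\{0,\ldots,N\}$ with $d(t)\le\epsilon$ is $(N+1)p_n$. By the strong Markov property at the first such time and Theorem \ref{Nece_thm}, it is at most $1+o(N)$.
\end{proof}

\begin{rem}
For Gaussian noise $\delta_n\sim\sigma_n\sqrt{2\log n}$, so the critical standard deviation is $\epsilon/\sqrt{8\log n}$. For the Laplace density $e^{-|z|/b}/(2b)$ the critical value of $b$ is $\epsilon/(2\log n)$. For bounded $\zeta$, the number $\delta$ is the limiting amplitude, and the threshold agrees with that of \cite{SCH}. Part (ii) then strengthens failure infinitely often to failure at almost all times in a large group.
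\end{rem}

\begin{rem}
For unbounded $\zeta$, permanent quasi-consensus is impossible, which is why the theorem concerns $p_n$. Part (i) does not reduce to bounded noise by discarding a rare event. For Gaussian noise near the threshold, values above $\epsilon/2$ occur many times during the period that the clusters need to meet.
\end{rem}

The second theorem concerns the time $T$. It does not assume symmetry.

\begin{thm}\label{time}
Suppose that $\xi$ has mean zero and variance $\sigma^2>0$, and takes its values in an interval of length $w\le\epsilon$.\\
(i) For every $n\ge2$ and every $x(0)\in[0,1]^n$,
\begin{align*}
ET&\le 6n/\sigma^2 &&\text{if $\xi$ has a log-concave density},\\
ET&\le 6n/\sigma^2+2/(\epsilon-3\delta) &&\text{if $|\xi|\le\delta<\epsilon/3$ a.s.}
\end{align*}
(ii) If $\epsilon+2w<1$, then for every $n\ge2$ some initial state has
\begin{equation*}
ET\ge\frac{(1-\epsilon-2w)^2}{384}\cdot\frac n{\sigma^2}.
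\end{equation*}
(iii) Let $4/5<\epsilon<1$ and $\max\{2/5,\epsilon-1/2\}<\delta\le\epsilon/2$, and let $\xi=\pm\delta$ with equal probabilities. There is $c>0$ such that for every large $n$ some initial state has
\begin{equation*}
P\{d(t)=1\text{ for all }t\le e^{cn}\}\ge1-e^{-cn}.
\end{equation*}
\end{thm}

Part (i) is proved in Section \ref{Suff_sec}, and parts (ii) and (iii) in Section \ref{Low_sec}.

\begin{rem}
The simulations in \cite{SCH} use noise uniform on $[-\delta,\delta]$. For $\epsilon\le1/4$ and $0<\delta\le\epsilon/2$, Theorem \ref{time} shows that the worst-case value of $ET$ for this noise lies between two absolute constant multiples of $n/\delta^2$.
\end{rem}

\section{A Sufficient Condition for Fast Quasi-Consensus}\label{Suff_sec}

This section proves Theorem \ref{time}(i) and the following finite-time form of Theorem \ref{main}(i).

\begin{thm}\label{Suff_thm}
In the setting of Theorem \ref{main}, if $\delta<\epsilon/2$, then
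\begin{equation*}
\lim_{n\to\infty}\ \sup_{x(0)\in[0,1]^n}\ \sup_{t\ge n\log^3n+2}P\{d(t)>\epsilon\}=0 .
\end{equation*}
\end{thm}

We need five lemmas. The first rests on the monotonicity of ordered averages, as used in \cite{Blondel,SCH}.

\begin{lem}\label{lowest}
Let $V\subset\V$ be nonempty. Suppose that the opinions $x_j(t)$, $j\in V$, differ by at most $\epsilon$, and that none of them exceeds an opinion outside $V$. Then $m(t)\ge|V|^{-1}\sum_{j\in V}x_j(t)$.
\end{lem}

\begin{proof}
Fix $i$ and let $J=\{j:x_j(t)\le x_i(t)+\epsilon\}$. Then $V\subset J$. The mean of the $k$ smallest opinions is nondecreasing in $k$, so the mean over $J$ is at least the mean over $V$. The set $\Nb_i(t)$ is obtained from $J$ by deleting lowest opinions, which does not decrease the mean.
\end{proof}

The next lemma describes one step of $m(t)$. It compares the neighbor set of the lowest agent with a set $W$ defined by a fixed cutoff, because conditioning on $W$ preserves independence. Fix $\tau\in(0,1)$ and $t\ge0$, and put
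\begin{equation*}
s_j=y_j(t)-m(t)\ge0,\qquad u_j=s_j+\xi_j(t+1),\qquad W=\{j:u_j\le\tau\}.
\end{equation*}
When $W\neq\emptyset$, put
\begin{equation*}
Z=\frac1{|W|}\sum_{j\in W}u_j,\qquad D=\frac{|\{j\in W:u_j>\min_iu_i+\epsilon\}|}{|W|}.
\end{equation*}
For those $s\ge0$ with $P\{s+\xi\le\tau\}>0$, define
\begin{equation*}
\psi(s)=n\log E\big[e^{(s+\xi)/n}\,\big|\,s+\xi\le\tau\big].
\end{equation*}

\begin{lem}\label{step}
(a) Suppose $m(t)\le1-\tau$. Then $m(t+1)\ge m(t)+Z-D$ if $W\ne\emptyset$, and $m(t+1)\ge m(t)+\tau$ if $W=\emptyset$.\\
(b) On $\{W\neq\emptyset\}$ we have $E[e^Z\mid\F_t,W]\ge\exp\big(|W|^{-1}\sum_{j\in W}\psi(s_j)\big)$.\\
(c) If $\xi$ has a log-concave density, then the law of $s+\xi$ given $s+\xi\le\tau$ is stochastically nondecreasing in $s$. In particular $\psi$ is nondecreasing.
\end{lem}

\begin{proof}
(a) The opinion $x_j(t+1)=\Pi(m(t)+u_j)$ is a nondecreasing $1$-Lipschitz function of $u_j$. If $W=\emptyset$, all these opinions are at least $m(t)+\tau$. Otherwise Lemma \ref{lowest} applies at time $t+1$ to $V=\{j\in W:u_j\le\min_iu_i+\epsilon\}$. Since opinions lie in $[0,1]$, their mean over $V$ is at least their mean over $W$ minus $D$. For $j\in W$ we have $m(t)+u_j\le1$, and therefore $x_j(t+1)\ge m(t)+u_j$.

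(b) Given $\F_t$ and $W$, the variables $u_j$, $j\in W$, are independent, and $u_j$ has the law of $s_j+\xi$ given $s_j+\xi\le\tau$. Let $k=|W|$. As $n/k\ge1$, Jensen's inequality gives
\begin{equation*}
E[e^{u_j/k}\mid\F_t,W]\ge\big(E[e^{u_j/n}\mid\F_t,W]\big)^{n/k}=e^{\psi(s_j)/k}.
\end{equation*}
Take the product over $j\in W$.

(c) Let $F$ be the distribution function of $\xi$. At $z\le\tau$ the conditional distribution function equals $F(z-s)/F(\tau-s)$. This is nonincreasing in $s$ because $\log F$ is concave.
\end{proof}

\begin{lem}\label{hit}
Let $\nu=\min\{t:m(t)>1-\tau\}$ and $\kappa>0$. If $E[e^{m(t+1)-m(t)}\mid\F_t]\ge1+\kappa$ whenever $m(t)\le1-\tau$, then $E\nu\le(e-1)/\kappa$.
\end{lem}

\begin{proof}
Since $0\le m(t)\le1$, summing the increments gives $e\ge Ee^{m(t\wedge\nu)}\ge1+\kappa E(t\wedge\nu)$. Let $t\to\infty$.
\end{proof}

The remaining two lemmas are needed only for unbounded noise. The first says that a tight majority holds on to its members.

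\begin{lem}\label{hold}
Let $h>0$, $t\ge1$ and $B\subset\V$. Suppose that the values $y_i(t-1)$, $i\in B$, differ by at most $h$, and that $|\xi_i(t)|\le\epsilon-2h$ for all $i\in B$. Suppose also that all but at most $hn/2$ agents $j$ satisfy both $j\in B$ and $|\xi_j(t)|\le h$. Then $|y_i(t)-\bar x(t)|\le h/2$ for all $i\in B$.
\end{lem}

\begin{proof}
If $i,j\in B$ and $|\xi_j(t)|\le h$, then $|x_i(t)-x_j(t)|\le h+(\epsilon-2h)+h=\epsilon$. So $i$ has at most $hn/2$ non-neighbors, and (\ref{miss}) applies.
\end{proof}

The last lemma collects routine tail estimates. Its proof is in the Appendix. From now on $R(z)=P\{|\xi|>z\}$.

\begin{lem}\label{tail}
Let $\xi$ have a symmetric log-concave density, and let $z,h>0$.\\
(a) $R(\kappa z)\le R(z)^\kappa$ for $\kappa\ge1$.\\
(b) $P\{|\xi|+|\xi'|>2z+h\}\le(2+2z/h)R(z)^2$.\\
(c) If $R(z)\le1/e$, then $E[|\xi|^p;|\xi|>z]\le5z^pR(z)$ for $p=1,2$.\\
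(d) $\sigma\ge\delta_n/(2\log n)$ for $n\ge3$.
\end{lem}

\begin{proof}[\textbf{Proof of Theorem \ref{time}(i)}]
Let $\xi\in[-a,b]$ with $a,b>0$ and $a+b\le\epsilon$. In the second case of the statement take $a=b=\delta$. Set $\tau=\epsilon-a\ge b$. An agent with $s_j=0$ belongs to $W$, so $W\ne\emptyset$. Also $\min_iu_i+\epsilon\ge\tau$, so $D=0$. From $e^z\ge1+z+z^2/3$ for $z\ge-1$ we get
\begin{equation*}
e^{\psi(0)}=\big(Ee^{\xi/n}\big)^n\ge\Big(1+\frac{\sigma^2}{3n^2}\Big)^n\ge1+\frac{\sigma^2}{3n}.
\end{equation*}

In the log-concave case $\psi(s)\ge\psi(0)$ by Lemma \ref{step}(c). By Lemma \ref{step}(a) and (b), Lemma \ref{hit} applies with $\kappa=\sigma^2/(3n)$.

In the second case, if $s\le\epsilon-2\delta$, then $s+\xi\le\tau$ a.s., so $\psi(s)=s+\psi(0)$. If $s>\epsilon-2\delta$, then $s+\xi>\epsilon-3\delta$ a.s., so $\psi(s)\ge\epsilon-3\delta$ wherever it is defined. Hence Lemma \ref{hit} applies with $\kappa=\min\{\sigma^2/(3n),\epsilon-3\delta\}$.

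In both cases $m(\nu)-a>1-\epsilon$. All opinions at time $\nu+1$ therefore lie in $[1-\epsilon,1]$, and $ET\le1+(e-1)/\kappa$. The stated bounds follow from $3(e-1)<5.2$ and $n/\sigma^2\ge2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{Suff_thm}}]
Write $\sigma=\sigma_n$ and $r=\epsilon/2$. If $\zeta$ is bounded, then $\sigma$ has a positive limit and $|\xi|\le r$ for large $n$. The claim then follows from Theorem \ref{time}(i) and Markov's inequality.

Let $\zeta$ be unbounded. Then $\delta_n/\sigma\to\infty$, so $\sigma\to0$. By Lemma \ref{tail}(d), $1/\sigma=O(\log n)$. Fix $h>0$ with $\delta<r-h$. By Lemma \ref{tail}(a) there is $\eta>0$ such that
\begin{equation}\label{small}
R(r-h)\le n^{-1-\eta}.
\end{equation}
Here and below $n$ is large, and all estimates are uniform in the state. Since $R(h)\to0$, Hoeffding's inequality gives
\begin{equation}\label{hoeff}
P\{|\xi_j(t)|>h\text{ for more than }hn/4\text{ agents }j\}\le e^{-h^2n/32}.
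\end{equation}

\emph{Step 1: the gain.} Use Lemma \ref{step} with $\tau=r$. On $\{|\xi|\le r\}$ apply symmetry and $\cosh z\ge1+z^2/2$, and on $\{\xi<-r\}$ apply $e^z\ge1+z$. With Lemma \ref{tail}(c) and (\ref{small}), this gives
\begin{equation*}
E[e^{\xi/n}-1;\xi\le r]\ge\frac{E[\xi^2;|\xi|\le r]}{2n^2}-\frac{E[|\xi|;|\xi|>r]}{n}\ge\frac{\sigma^2}{2n^2}-O(n^{-2-\eta}).
\end{equation*}
Hence $\psi(0)\ge\sigma^2/(3n)$. By Jensen's inequality,
\begin{equation*}
\psi(h)\ge E[h+\xi\mid\xi\le r-h]\ge h-2\sigma\ge h/2 .
\end{equation*}
Suppose $W\neq\emptyset$, and let $f$ be the fraction of agents $j\in W$ with $s_j\ge h$. Lemma \ref{step}(b) and (c) yield
\begin{equation}\label{gain}
E[e^Z\mid\F_t,W]\ge1+(1-f)\frac{\sigma^2}{3n}+\frac{fh}2 .
\end{equation}

\emph{Step 2: the loss.} Condition on $\F_t$ and $W\ne\emptyset$. If $j$ is counted in $D$, then some $i\in W\setminus\{j\}$ has $u_i<u_j-\epsilon\le-r$. By Lemma \ref{step}(c), each $u_i$ with $i\in W$ stochastically dominates the law of $\xi$ given $\xi\le r$. That law has at most twice the density of $\xi$. So any $j$ is counted with probability at most $nR(r)\le n^{-\eta}$.

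For $s_j<h$ there is a better bound. In this case $u_j$ is stochastically dominated by $h+\xi$, and it is independent of the other $u_i$. By Lemma \ref{tail}(b) with $z=r-h$, agent $j$ is counted with probability at most
\begin{equation*}
2nP\{\xi-\xi'>\epsilon-h\}=O(n^{-1-2\eta}).
\end{equation*}
Therefore
\begin{equation}\label{loss}
E[D\mid\F_t,W]\le fn^{-\eta}+O(n^{-1-2\eta}).
\end{equation}

\emph{Step 3: reaching quasi-consensus.} Since $Z\le r<1/2$, we have $e^{Z-D}\ge e^Z-2D$. If $m(t)\le1-r$ and $W\ne\emptyset$, then Lemma \ref{step}(a), (\ref{gain}) and (\ref{loss}) give
\begin{align*}
E[e^{m(t+1)-m(t)}\mid\F_t,W]&\ge1+(1-f)\frac{\sigma^2}{3n}+f\Big(\frac h2-2n^{-\eta}\Big)-O(n^{-1-2\eta})\\
&\ge1+\frac{\sigma^2}{4n}.
\end{align*}
The final bound also holds if $W=\emptyset$, because then $m(t+1)\ge m(t)+r$. By Lemma \ref{hit}, $E\nu\le7n/\sigma^2$. If all noises at time $\nu+1$ are at least $-r$, then $d(\nu+1)\le\epsilon$. With $K=\lceil n\log^3n\rceil$ we obtain
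\begin{equation}\label{reach}
P\{T>K\}\le\frac{7n}{\sigma^2K}+nR(r)=O(1/\log n).
\end{equation}

\emph{Step 4: staying together.} Call a time $t$ regular if $\max_j|\xi_j(t)|\le\epsilon-2h$ and at most $hn/4$ agents have $|\xi_j(t)|>h$. We have $R(\epsilon-2h)\le R(r-h)^2$. So by (\ref{small}) and (\ref{hoeff}), the times $1,\ldots,K$ are all regular with probability $1-O(Kn^{-1-2\eta})$.

Suppose that this happens and that $T\le K$. The values $y_i(T)$ coincide. Repeated use of Lemma \ref{hold} with $B=\V$ shows that the values $y_i(K)$ differ by at most $h$. With probability at least $1-n^{-\eta}$ we also have $\max_j|\xi_j(K+1)|\le r-h$, and then $d(K+1)\le\epsilon$. Together with (\ref{reach}), this proves that $P\{d(K+1)>\epsilon\}\to0$ uniformly in $x(0)$. The Markov property at time $t-K-1$ extends the bound to every $t\ge K+1$.
\end{proof}

\section{A Necessary Condition for Frequent Quasi-Consensus}\label{Nece_sec}

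We now show that above the critical strength the system seldom returns to quasi-consensus.

\begin{thm}\label{Nece_thm}
In the setting of Theorem \ref{main}, if $\delta>\epsilon/2$, then there are integers $N=N_n\to\infty$ such that
\begin{equation*}
\sum_{t=1}^NP\{d(t)\le\epsilon\}=o(N)
\end{equation*}
uniformly over initial states with $d(0)\le\epsilon$.
\end{thm}

Away from the endpoints of $[0,1]$, a single step of noise separates the opinions. Let $M(t)$ be the $\lceil n/2\rceil$-th smallest of the values $y_i(t)$.

\begin{lem}\label{split}
Let $\xi$ be symmetric and $\rho>\epsilon/2$. If $\epsilon-\rho<M(t)<1-\epsilon+\rho$, then $P\{d(t+1)\le\epsilon\mid\F_t\}\le2e^{-nR(\rho)/4}$.
\end{lem}

\begin{proof}
Write $M=M(t)$. At least $n/2$ agents have $y_i(t)\ge M$, and at least $n/2$ have $y_i(t)\le M$. Except with the stated probability, one of the former receives noise above $\rho$ and one of the latter receives noise below $-\rho$. Then
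\begin{equation*}
d(t+1)\ge\Pi(M+\rho)-\Pi(M-\rho)\ge\min\{1,\ M+\rho,\ 1-M+\rho,\ 2\rho\}>\epsilon.\qedhere
\end{equation*}
\end{proof}

Near an endpoint, truncation removes one side of the noise and quasi-consensus can survive. The proof must therefore show that the group spends little time there.

\begin{proof}[\textbf{Proof of Theorem \ref{Nece_thm}}]
Write $\sigma=\sigma_n$ and $r=\epsilon/2$, and let $n$ be large. For fixed $\rho\in(0,\delta)$, Lemma \ref{tail}(a) gives $R(\rho)\ge n^{-\rho/\delta_n}$, and hence $nR(\rho)\to\infty$.

\medskip\noindent\emph{Case 1: $\zeta$ is unbounded.} Then $\sigma\to0$. Fix $h\in(0,r/10)$ with $\rho:=r+9h<\delta$, and note that (\ref{hoeff}) holds. Put $q=R(r-5h)$, so that $q\to0$ and $nq\to\infty$. Fix $\eta\in(0,1)$ with $(r-2h)/(r-5h)\ge1+\eta$. Lemma \ref{tail}(a) and (b) give
\begin{equation}\label{qs}
R(r-2h)\le q^{1+\eta},\quad R(\epsilon-2h)\le q^{2+2\eta},\quad P\{|\xi-\xi'|>\epsilon-h\}=o(q).
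\end{equation}
Take $N=\lceil q^{-1-\eta}\rceil$. Then $Nq\to\infty$ and $N\le n^2$.

We first show that almost all agents stay together for $N$ steps. Let $B(t)$ be the set of agents $i$ with $|\xi_i(s)|\le\epsilon-2h$ for all $1\le s\le t$. Let $\Gamma_t$ be the event that, for each $1\le s\le t$, at most $hn/2$ agents $j$ are outside $B(s)$ or have $|\xi_j(s)|>h$. By (\ref{qs}), Markov's inequality and (\ref{hoeff}), uniformly in $t\le N$,
\begin{equation}\label{bulk}
\frac{E|\V\setminus B(t)|}n\le Nq^{2+2\eta}=o(q),\qquad
P\{\Gamma_t^c\}\le\frac4hNq^{2+2\eta}+Ne^{-h^2n/32}=o(q).
\end{equation}
The values $y_i(0)$ coincide. By Lemma \ref{hold} and induction,
\begin{equation}\label{tight}
|y_i(t)-\bar x(t)|\le h/2\quad\text{for all }i\in B(t)\text{ on }\Gamma_t .
\end{equation}
Let $U(t)=n^{-2}|\{(i,j):j\notin\Nb_i(t)\}|$, so that $U(0)=0$. On $\Gamma_{t-1}$, two agents $i,j\in B(t-1)$ can be non-neighbors at time $t$ only if $|\xi_i(t)-\xi_j(t)|>\epsilon-h$. Hence (\ref{qs}) and (\ref{bulk}) give $EU(t)=o(q)$, uniformly in $t\le N$.

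Next we follow the mean opinion. For $v\in[0,1]$, truncation produces the drift
\begin{equation*}
G(v):=E\,\Pi(v+\xi)-v=\frac12\int_v^{1-v}R(u)\,du .
\end{equation*}
It has the sign of $1/2-v$, and $|G(v)|\le\sigma$. Put $z(t)=\bar x(t)-1/2$ and $\Delta(t)=n^{-1}\sum_{j\in B(t)}G(y_j(t))$. By (\ref{miss}),
\begin{equation*}
E[z(t+1)\mid\F_t]=z(t)+\Delta(t)+\gamma(t),\qquad|\gamma(t)|\le U(t)+|\V\setminus B(t)|/n ,
\end{equation*}
so $E|\gamma(t)|=o(q)$. Since $\Pi$ is $1$-Lipschitz, the conditional variance of $z(t+1)$ is at most $\sigma^2/n=o(q)$. As $z(t)$, $\Delta(t)$ and $\gamma(t)$ are uniformly bounded,
\begin{equation}\label{square}
Ez(t+1)^2-Ez(t)^2\le E\big[2z(t)\Delta(t)+\Delta(t)^2\big]+o(q).
\end{equation}

The event $\Gamma_t^c$ contributes $o(q)$ to the right side. On $\Gamma_t$ we use (\ref{tight}). Let $A_t$ be the event that $\bar x(t)$ is within $r-7h$ of $0$ or $1$.
\begin{itemize}
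\item If $|z(t)|\le h$, then $|\Delta(t)|\le2hR(1/2-2h)\le R(r-2h)=o(q)$.
\item If $|z(t)|>h$, every term of $\Delta(t)$ has sign opposite to that of $z(t)$. So $2z(t)\Delta(t)+\Delta(t)^2\le-(2h-\sigma)|\Delta(t)|\le-h|\Delta(t)|$.
\item On $A_t$ we have $|z(t)|>h$, and each $y_j(t)$ with $j\in B(t)$ is within $r-6h$ of the same endpoint. So $|G(y_j(t))|\ge\frac12\int_{r-6h}^{r-5h}R(u)\,du\ge hq/2$. As $|B(t)|\ge n/2$, this gives $|\Delta(t)|\ge hq/4$.
\end{itemize}
Thus the right side of (\ref{square}) is at most $-\frac14h^2q\,P\{A_t\cap\Gamma_t\}+o(q)$. Summing over $t<N$ and using $z(0)^2\le1/4$, we get
\begin{equation}\label{wall}
\sum_{t=0}^{N-1}P\{A_t\cap\Gamma_t\}\le\frac1{h^2q}+o(N)=o(N).
\end{equation}

On $\Gamma_t$ more than half of the agents satisfy (\ref{tight}), so $|M(t)-\bar x(t)|\le h/2$. Since $\epsilon-\rho=r-9h$, Lemma \ref{split} applies on $\Gamma_t\setminus A_t$. Hence
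\begin{equation*}
P\{d(t+1)\le\epsilon\}\le P\{\Gamma_t^c\}+P\{A_t\cap\Gamma_t\}+2e^{-nR(\rho)/4},
\end{equation*}
and the claim follows from (\ref{bulk}) and (\ref{wall}).

\medskip\noindent\emph{Case 2: $\zeta$ is bounded.} Now the density of $\xi$ converges in $L^1$ to a symmetric density with support $[-\delta,\delta]$. Put
\begin{equation*}
H(v)=E[\Pi(v+\xi)\mid v+\xi\le\epsilon],
\end{equation*}
where the condition has positive probability. By Lemma \ref{step}(c) with $\tau=\epsilon$, the function $H$ is nondecreasing. On $[0,r]$ it converges uniformly to the continuous function $H_\infty$ defined in the same way by the limiting density.

Let $v_0=\max\{0,\epsilon-\delta\}<r$. Then $H_\infty(v)>v$ on $[0,v_0]$. This is clear at $v=0$. For $0<v\le\epsilon-\delta$ the condition always holds, and truncation at $0$ has positive probability because $v<\delta$. So there are constants $\theta\in(v_0,r)$ and $g>0$ such that, for large $n$,
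\begin{equation}\label{push}
H(v)\ge v+2g\qquad\text{for }0\le v\le\theta .
\end{equation}

Let $\ell(t)=|\{j:y_j(t)<\theta\}|$ and $W_t=\{j:x_j(t+1)\le\epsilon\}$. Given $\F_t$ and $W_t$, the opinions $x_j(t+1)$, $j\in W_t$, are independent with means $H(y_j(t))$. By Chebyshev's inequality, with probability at least $1-n^{-1/3}$,
\begin{equation}\label{cheb}
\sum_{j\in W_t}x_j(t+1)\ge\sum_{j\in W_t}H(y_j(t))-n^{2/3}.
\end{equation}
We claim that for each fixed $\alpha>0$ and large $n$, on the event (\ref{cheb}),
\begin{equation}\label{back}
\ell(t+1)\ge\alpha n\quad\Longrightarrow\quad\ell(t)\ge g\alpha n/2\ \text{ and }\ m(t+1)\ge m(t)+g .
\end{equation}

Indeed, the agents $j\notin W_t$ with $y_j(t+1)<\theta$ have opinions in $(\epsilon,\epsilon+\theta)$, so they are neighbors of each other. If they outnumbered $W_t$, each would have more than half of its neighbors above $\epsilon$, and its local average would exceed $r>\theta$. Therefore $|W_t|\ge\ell(t+1)/2\ge\alpha n/2$. Lemma \ref{lowest} with $V=W_t$, together with (\ref{cheb}), (\ref{push}) and $\theta+2g\le1$, gives
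\begin{equation*}
\theta>m(t+1)\ge\frac1{|W_t|}\sum_{j\in W_t}H(y_j(t))-g\ge\theta+g-\frac{\ell(t)}{|W_t|}.
\end{equation*}
So $\ell(t)\ge g|W_t|\ge g\alpha n/2$. In particular $m(t)<\theta$, and the middle inequality gives $m(t+1)\ge H(m(t))-g\ge m(t)+g$. This proves (\ref{back}).

Let $K=\lceil1/g\rceil$ and $t\ge K$. Suppose that $\ell(t)\ge n/2$ and that (\ref{cheb}) holds at the $K$ preceding steps. Applying (\ref{back}) backwards $K$ times gives $m(t)\ge Kg\ge1$, which contradicts $m(t)<\theta$. Hence $P\{\ell(t)\ge n/2\}\le Kn^{-1/3}$. The same argument applies at the endpoint $1$, so $P\{M(t)\notin[\theta,1-\theta]\}\le2Kn^{-1/3}$. Lemma \ref{split} with $\rho\in(\epsilon-\theta,\delta)$ now gives $P\{d(t+1)\le\epsilon\}\to0$, uniformly in $t\ge K$ and $x(0)$. Take $N=n$.
\end{proof}

\section{Lower Bounds on the Time}\label{Low_sec}

The first bound uses the known fact that an isolated cluster performs a random walk \cite{SCH,Full}.

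\begin{proof}[\textbf{Proof of Theorem \ref{time}(ii)}]
Let $\xi\in[-a,b]$ with $a+b=w$, and put $L=(1-\epsilon-2w)/4$. Place $\lfloor n/2\rfloor$ agents at $a+L$ and the others at $1-b-L$. Each group has at least $n/3$ agents. For $k=1,2$, let $S_k(t)$ be the sum over $1\le s\le t$ of the average noise of group $k$ at time $s$.

As long as $|S_1|,|S_2|<L$, induction shows that the local average in group $k$ is its initial position plus $S_k$. Indeed, the next opinions of the two groups lie in $(0,w+2L)$ and $(1-w-2L,1)$. So there is no truncation, each group has diameter at most $w\le\epsilon$, and the groups are more than $\epsilon$ apart. By Kolmogorov's maximal inequality,
\begin{equation*}
P\{T\le t\}\le\sum_{k=1}^2P\Big\{\max_{s\le t}|S_k(s)|\ge L\Big\}\le\frac{6t\sigma^2}{nL^2}.
\end{equation*}
Taking $t=\lfloor nL^2/(12\sigma^2)\rfloor$ gives $ET\ge(t+1)/2\ge nL^2/(24\sigma^2)$.
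\end{proof}

The second bound comes from a pattern of disagreement that reproduces itself.

\begin{proof}[\textbf{Proof of Theorem \ref{time}(iii)}]
Shift the opinion interval to $[-1/2,1/2]$. Put $u=1/10$ and $v=(1+2\delta)/8$, so that $u<v<\delta<1/2$. The assumptions give
\begin{equation}\label{ineq}
\delta+u>\tfrac12,\qquad\delta-u+\tfrac12<\epsilon<\delta+\tfrac12,\qquad2\delta\le\epsilon .
\end{equation}
The \emph{reference pattern} has five classes of agents, labeled $-2,-1,0,1,2$. Their local averages are $-v,-u,0,u,v$, and their fractions of the population are $\frac16,\frac16,\frac13,\frac16,\frac16$. If exactly half of each class receives each sign of noise, then by (\ref{ineq}) one step acts as follows.
\begin{center}\small
\begin{tabular}{l|c|c|c|c}
class; noise & new opinion & fraction & non-neighbors & new average\\\hline
$-2,-1$; $-\delta$ & $-1/2$ & $1/6$ & $\delta,\ 1/2$ & $-v$\\
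$0$; $-\delta$ & $-\delta$ & $1/6$ & $1/2$ & $-u$\\
$1,2$; $-\delta$ & $u-\delta,\ v-\delta$ & $1/12$ each & none & $0$\\
$-2,-1$; $+\delta$ & $\delta-v,\ \delta-u$ & $1/12$ each & none & $0$\\
$0$; $+\delta$ & $\delta$ & $1/6$ & $-1/2$ & $u$\\
$1,2$; $+\delta$ & $1/2$ & $1/6$ & $-\delta,\ -1/2$ & $v$
\end{tabular}
\end{center}
For example, the overall mean is $0$, so the first two averages are $-\frac16(\delta+\frac12)/\frac23=-v$ and $-\frac1{12}/\frac56=-u$. Relabeling the agents by the last column restores the reference pattern.

All comparisons behind this table are strict, except possibly $2\delta\le\epsilon$. That one concerns the two halves of class $0$ and does not depend on the position of the class. So there is $\gamma>0$ such that the truncations and the neighbor relations are unchanged when each class is moved by at most $\gamma$.

Let $\mu_-$ and $\mu_+$ be the total fractions of the negative and of the positive classes. For a small $\eta>0$, call a pattern of five classes \emph{admissible} if
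\begin{itemize}
\item each class has a common local average within $\gamma$ of its reference value;
\item each class fraction is within $2\eta$ of its reference value, and $|\mu_\pm-1/3|\le\eta$.
\end{itemize}
Call a step \emph{balanced} if, in each class, the number of positive noises differs from half of the class size by at most $\eta n/10$. By Hoeffding's inequality, a step is balanced with conditional probability at least $1-10e^{-\eta^2n/50}$.

We check that a balanced step preserves admissibility. The new $\mu_\pm$ is within $3\eta/10$ of $(1-\mu_\mp)/2$, and so within $\eta$ of $1/3$. The new class fractions are within $4\eta/10$ of
\begin{equation*}
\frac{\mu_-}2,\quad\frac{1-\mu_--\mu_+}2,\quad\frac{\mu_-+\mu_+}2,\quad\frac{1-\mu_--\mu_+}2,\quad\frac{\mu_+}2,
\end{equation*}
and so within $2\eta$ of their reference values. Each new local average is a weighted mean of opinions within $\gamma$ of those in the table, with weights within $O(\eta)$ of the reference weights. Among these opinions is an endpoint, whose position has no error and whose reference weight is at least $1/6$. The error of the new average is therefore at most $5\gamma/6+O(\eta)$. Fix $\eta$ so small that this is at most $\gamma$, and that both endpoints are occupied after every such step.

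Let $x(0)$ consist of the eight opinions in the table, with their multiplicities rounded to integers. For large $n$, the resulting pattern is admissible and $d(0)=1$. Then $d(t)=1$ until the first unbalanced step. A union bound proves the claim with $c=\eta^2/150$.
\end{proof}

\section{Conclusions}\label{Con_sec}

For symmetric log-concave noise of fixed shape, whether a large HK group is usually in quasi-consensus is decided by comparing $\epsilon/2$ with the level that the noise exceeds with probability $1/n$. For zero-mean log-concave noise with support of length at most $\epsilon$, quasi-consensus arrives in time linear in $n$.

Two questions remain. Theorem \ref{main} does not treat the boundary case $\delta=\epsilon/2$. We also do not know the largest ratio of amplitude to $\epsilon$ below which the time is polynomial in $n$ for every non-degenerate zero-mean law and every $\epsilon$. By Theorem \ref{time}(i), and Theorem \ref{time}(iii) with $\epsilon=9/10$, it lies between $1/3$ and $4/9$.

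\appendix
\section{Proof of Lemma \ref{tail}}

On $[0,\infty)$ the function $R(z)=2P\{\xi>z\}$ is continuous and log-concave, with $R(0)=1$. Concavity of $\log R$ gives (a). It also gives $R(v)R(2z-v)\le R(z)^2$ for $0\le v\le2z$.

For (b), suppose that $|\xi|+|\xi'|>2z+h$. Either $|\xi|>2z$, or the number $v=h\lfloor|\xi|/h\rfloor$ lies in $[0,2z]$ and satisfies $|\xi|\ge v$ and $|\xi'|>2z-v$. There are at most $1+2z/h$ possible values of $v$. Each of these at most $2+2z/h$ events has probability at most $R(z)^2$.

For (c), part (a) gives $R(\kappa z)\le R(z)e^{1-\kappa}$ for $\kappa\ge1$. Hence
\begin{equation*}
E[|\xi|^p;|\xi|>z]=z^pR(z)+\int_z^\infty pv^{p-1}R(v)\,dv\le z^pR(z)\Big(1+\int_1^\infty p\kappa^{p-1}e^{1-\kappa}\,d\kappa\Big).
\end{equation*}
The last factor is $2$ for $p=1$ and $5$ for $p=2$.

For (d), Chebyshev's inequality gives $R(2\sigma)\le1/4$. By (a), $R(2\sigma\log n)\le4^{-\log n}<1/n$, so $\delta_n\le2\sigma\log n$. \hfill$\Box$

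\end{document}
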